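# OPTIMAL SELECTION OF AN INCREASING SUBSEQUENCE WITH LIMITED FORESIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\cdots,X_n$ be independent random variables with a common, known, continuous distribution. An increasing subsequence is to be selected, the decision on $X_i$ being made when only $X_1,\cdots,X_{i+w}$ have been seen. For $w=0$ this is equivalent to the on-line selection of uniform intervals under a sum constraint, where foresight is asymptotically useless. We determine what foresight is worth in the subsequence problem. If $V_n(w)$ is the maximal expected length, we prove that

$$2\sqrt n-V_n(w)\sim\kappa\,n^{5/6}w^{-2/3}\quad\text{as}\quad w/\sqrt n\to\infty,\quad w/n\to0 .$$

The constant $\kappa$ is characterized by a control problem on independent Airy sheets and satisfies $0<\kappa<0.7601$. It is not evaluated, but the corresponding constant for observations arriving in batches is found exactly.

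Limit laws are also proved for $w\sim s\sqrt n$ and for $w\sim\theta n$. In particular, $V_n(w)\sim\sqrt{2n}$ if and only if $w/\sqrt n\to0$, and $V_n(w)\sim2\sqrt n$ if and only if $w/\sqrt n\to\infty$.

ON-LINE SELECTION; LOOK-AHEAD; PROPHET; INCREASING SUBSEQUENCE; AIRY SHEET

## 1. Introduction

Let $X_1,\cdots,X_n$ be independent with a common, known, continuous distribution, which we may take to be uniform on $[0,1]$. The terms are accepted or rejected in turn, and those accepted must form an increasing sequence. A rule has *look-ahead* $w$ if its decision on $X_i$ depends only on $X_1,\cdots,X_{\min(i+w,n)}$ and on independent randomization. Equivalently, each decision may be postponed for $w$ steps and is then final. Let $V_n(w)$ be the maximal expected number of terms accepted by such a rule.

The two ends of the range are well understood. Samuels and Steele [19] proved that $V_n(0)\sim\sqrt{2n}$, and it is now known that $V_n(0)=\sqrt{2n}-\frac1{12}\log n+O(1)$ [14], [20]. A prophet, who sees the whole sequence, takes a longest increasing subsequence. Logan and Shepp [18] and Vershik and Kerov [22] found its length to be about $2\sqrt n$, and Baik, Deift and Johansson [3] proved that

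$$V_n(n)=2\sqrt n-(1.771\cdots+o(1))\,n^{1/6}. \tag{1}$$

Our question comes from the work of Coffman, Flatto and Weber [9] on selecting as many random intervals as possible subject to a bound on their total length. They showed that an on-line rule does asymptotically as well as a prophet. They also observed that, for uniform lengths and the bound 1, their Bellman equation is that of Samuels and Steele.

The two problems thus have the same on-line value, but they respond quite differently to foresight. In the interval problem the prophet expects at most $\sqrt{2n}$ selections [8], so no look-ahead gains more than $\frac1{12}\log n+O(1)$ (see [2] for other distributions). In the subsequence problem the prophet is ahead by a factor $\sqrt2$. We ask how much foresight it takes to separate the two problems, and how close to the prophet a given amount of foresight can bring us.

Our main result (Theorem 3) is that there is a constant $\kappa$, with $0<\kappa<0.7601$, such that

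$$2\sqrt n-V_n(w)\sim\kappa\,n^{5/6}w^{-2/3}\quad\text{as}\quad w/\sqrt n\to\infty,\quad w/n\to0. \tag{2}$$

We characterize $\kappa$ through a selection problem on the Airy sheet, the scaling limit of last-passage percolation constructed in [11]. If the sequence arrives instead in $N$ nearly equal batches, each to be decided before the next is seen, then the optimal rule falls short of $2\sqrt n$ by $(\mu+o(1))N^{2/3}n^{1/6}$, provided $N\to\infty$ and $N/\sqrt n\to0$. Here $\mu=0.7600\cdots$ is $-2^{-2/3}$ times the mean of the GOE Tracy–Widom distribution.

We also treat the two boundaries of the range in (2). If $w/n\to\theta\in(0,1]$, then $n^{-1/6}(2\sqrt n-V_n(w))$ converges to a continuous function of $\theta$ which joins (2) to (1) (Theorem 4). If $w/\sqrt n\to s<\infty$, then $V_n(w)/\sqrt n$ converges to a continuous function $\gamma(s)$ (Theorem 5), with

$$\gamma(s)=\sqrt2+\tfrac23s+o(s)\quad\text{as } s\to0,\qquad 2-\gamma(s)\sim\kappa s^{-2/3}\quad\text{as } s\to\infty. \tag{3}$$

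To first order, then, the interval and subsequence problems separate exactly when $w$ reaches the order $\sqrt n$. Over the whole range $0\le w\le n$, and for all large $n$, we obtain

$$c\,n^{5/6}(w+\sqrt n)^{-2/3}\le2\sqrt n-V_n(w)\le C\,n^{5/6}(w+\sqrt n)^{-2/3}. \tag{4}$$

Here and below $c$ and $C$ are positive absolute constants which may change from line to line, and $C_r$ may depend on $r$.

We know of no earlier results on $V_n(w)$ between the two extremes. Recent work on the on-line problem extends it to patterns other than the increasing one [1]. The value of look-ahead has been studied in queueing and loss systems [7], [21]. The exponent $2/3$ is that of the finite-time correction to the speed of a growing interface, discussed by Krug and Meakin [17].

The closest rigorous work is that of Dey, Joseph and Peled [13], on increasing paths confined to a narrow diagonal strip. For such geometric constraints it is a familiar idea to exploit the negativity of a Tracy–Widom mean (see e.g. [4]), and we do the same. Our constraint, however, is on information. A rule may go anywhere, and it chooses where to be at each time after inspecting the terms that follow. The main step of the proof, Lemma 3, bounds the advantage this gives.

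## 2. Batch rules

Divide the sequence into $N$ consecutive batches, each of size $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$. A *batch rule of depth* $r$ decides on all the terms of batch $j$ after seeing batches $1,\cdots,j+r-1$. Let $B_n(N,r)$ be the maximal expected number it accepts. Comparing the information available to the two kinds of rule gives

$$\begin{aligned}V_n(w)&\le B_n(N,r)\quad\text{if}\quad w\le(r-1)\lfloor n/N\rfloor,\\ V_n(w)&\ge B_n(N,r)\quad\text{if}\quad w\ge r\lceil n/N\rceil.\end{aligned} \tag{5}$$

For large $r$ the two conditions nearly meet, so it will be enough to study batch rules of fixed depth.

The order of magnitude in (2) can be guessed as follows. From batch $j$ take a longest increasing subsequence of the terms lying in $((j-1)/N,j/N]$. There are about $n/N^2$ such terms, so by (1) the expected total is about

$$2\sqrt n-1.771\,N^{2/3}n^{1/6}.$$

With $N=n/w$ this has the form of (2).

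It is less clear that the loss cannot be avoided. In units of $(n/N^2)^{1/6}$ the loss per batch is of order 1, but so is the gain from steering towards a favourable part of the next batch. To show that the gains do not cancel the losses we group $K$ batches together. Over such a group, even a prophet loses about $K^{1/3}$ units if the starting level is fixed in advance. We shall show that choosing the starting level with foresight recovers, on average, a number of units bounded independently of $K$. The same estimate allows us to replace the batches by their scaling limit, uniformly in $N$.

## 3. Last-passage estimates

Let $\Pi$ be a Poisson process of unit intensity in the plane. We call the two coordinates *time* and *height*. A *chain* is a set of points increasing in both. Let $L(A)$ be the length of a longest chain in a rectangle of area $A$ with sides parallel to the axes.

It is proved in [3] that, if $\ell_m$ is the length of a longest increasing subsequence of a random permutation of $m$ letters, all moments of $m^{-1/6}(\ell_m-2\sqrt m)$ converge. If $P$ is Poisson with mean $A$, then $\|\sqrt P-\sqrt A\|_8\le C$. Conditioning on the number of points therefore gives

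$$\|L(A)-2\sqrt A\|_8\le C(1+A^{1/6}),\qquad A\ge0. \tag{6}$$

Fix a width $h\ge h_0=128^3$ and put $\beta=2h^{2/3}$, so that $\beta\le h/64$. *Strip* $j$ is $((j-1)h,jh]\times\mathbb R$. Let $L_j(H,H')$ be the length of a longest chain in strip $j$ with heights in $(H,H']$; it is zero if $H'\le H$. Define the *kernels*

$$S_j^h(x,y)=h^{-1/3}\big[L_j((j-1)h+\beta x,\;jh+\beta y)-h-|\Delta|\big],\qquad \Delta=h+\beta(y-x).$$

They are independent copies of a random function $S^h$, whose law is unchanged by the shifts $(x,y)\mapsto(x+z,y+z)$. If $0=H_0\le H_1\le\cdots\le H_N=Nh$ and $y_j=(H_j-jh)/\beta$, then

$$\sum_{j=1}^NL_j(H_{j-1},H_j)=2Nh+h^{1/3}\sum_{j=1}^NS_j^h(y_{j-1},y_j). \tag{7}$$

The Airy sheet $\mathcal S$ is a random continuous function on $\mathbb R^2$. We also write it as $S^\infty$. We need four known facts about it.

(A) The law of $\mathcal S(x,y)+(x-y)^2$ is invariant under all translations of $\mathbb R^2$. The supremum of its absolute value over a unit square has finite moments of all orders [11].

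(B) If $\mathcal S_1,\cdots,\mathcal S_K$ are independent Airy sheets, then $\max_{y_1,\cdots,y_{K-1}}\sum_j\mathcal S_j(y_{j-1},y_j)$, as a function of $(y_0,y_K)$, has the law of $K^{1/3}\mathcal S(K^{-2/3}y_0,K^{-2/3}y_K)$ [11].

(C) The variable $2^{2/3}\max_y\mathcal S(0,y)$ has the GOE Tracy–Widom distribution [16], [10], whose mean is $-1.2065\cdots$ [6]. Hence

$$\mu\equiv-E\max_y\mathcal S(0,y)=0.7600\cdots>0.$$

(D) Along any sequence $h\to\infty$, the kernels $S^h$ can be coupled with $\mathcal S$ so that $S^h\to\mathcal S$ almost surely, uniformly on compact sets. This is the convergence of Poisson last-passage percolation to the directed landscape, due to Dauvergne and Virág [12], restricted to the two sides of a strip.

Next we define a penalty for long moves. Put $q_\infty(u)=u^2$. For finite $h$, with $\Delta=h+\beta u$, put

$$q_h(u)=\begin{cases}h^{-1/3}(\sqrt\Delta-\sqrt h)^2,&\Delta\ge h/16,\\ h^{-1/3}(h/3+|\Delta|),&\Delta<h/16.\end{cases}$$

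Then $q_h(u)\to u^2$ uniformly on compact sets, and $q_h(u)$ lies between two positive constant multiples of $\min(u^2,h^{1/3}|u|)$. Consequently

$$|u|\le C(1+q_h(u)),\qquad q_h(u_1+\cdots+u_r)\le C_r\sum_{i=1}^rq_h(u_i), \tag{8}$$

and for every $R$

$$\limsup_{h\to\infty}\ \sup_u\,[\min(u^2,R)-q_h(u)]\le0. \tag{9}$$

**Lemma 1.** For $h_0\le h\le\infty$ we have

$$\|S^h(0,u)\|_8\le C(1+q_h(u)). \tag{10}$$

There is also a random variable $M\ge0$, determined by $S^h$, such that $\|M\|_8\le C$ and

$$S^h(x,y)\le M(1+|x|+|y|)^{1/2}-q_h(y-x)\quad\text{for all } x,y. \tag{11}$$

*Remark.* We pass from fixed to variable endpoints by extending the chain in both directions. This device is standard; see e.g. [5].

*Proof.* For $h=\infty$, (10) follows from (A). For finite $h$ it follows from (6) and (8), since $0\le h+|\Delta|-2\sqrt{h\Delta^+}\le3h^{1/3}q_h(u)$.

For an integer $k$, let $W_k$ be the supremum of $[S^h(x,y)+q_h(y-x)]^+$ over $0\le x\le1$, $k\le y\le k+1$. We claim that

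$$\|W_k\|_8\le C(1+|k|)^{1/6}. \tag{12}$$

For $h=\infty$ this follows from (A), so let $h$ be finite and work in strip 1.

At points $(x,y)$ with $\Delta<h/16$, the final height is $\Delta+\beta x\le h/9$. There $S^h+q_h\le h^{-1/3}[L_1(0,h/9)-2h/3]$, and the right side is bounded in $L^8$ by (6).

At points with $\Delta\ge h/16$ we have $S^h+q_h=h^{-1/3}[L_1(\beta x,h+\beta y)-2\sqrt{h\Delta}]$. Put $\Delta_k=h+\beta k$, and let $L^*$ be the length of a longest chain in $(-h,2h]\times(-\Delta_k,2\Delta_k]$. Joining chains gives

$$L_0(-\Delta_k,\beta x)+L_1(\beta x,h+\beta y)+L_2(h+\beta y,2\Delta_k)\le L^*.$$

The three height differences sum to $3\Delta_k$. Each is within $\beta$ of $\Delta_k$ and is at least $h/32$. By Taylor's theorem, the sum of the function $t\mapsto2\sqrt{ht}$ over the three differences is at least $6\sqrt{h\Delta_k}-C\beta^2/h$.

Now integrate out strips 0 and 2, using (6) for their means. Simultaneously for all the points $(x,y)$ in question, we get

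$$L_1(\beta x,h+\beta y)-2\sqrt{h\Delta}\le E\big[L^*-6\sqrt{h\Delta_k}\,\big|\,\text{strip }1\big]+Ch^{1/3}(1+|k|)^{1/6}.$$

Applying (6) to $L^*$ proves (12).

Finally, let $M$ be the least non-negative number for which (11) holds. Cover the plane by unit squares and use shift invariance. By (12),

$$EM^8\le C\sum_{i,k}\frac{(1+|k-i|)^{4/3}}{(1+|i|+|k|)^4}\le C.\qquad\square$$

## 4. A selection problem on Airy sheets

Fix $h\in[h_0,\infty]$. A *policy* of depth $r$ and length $N$ consists of the following objects on some probability space:

(i) $\sigma$-fields $\mathcal F_0\subset\cdots\subset\mathcal F_N$;

(ii) copies $S_1,\cdots,S_N$ of $S^h$, where $S_j$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$;

(iii) bounded random variables $y_1,\cdots,y_N$, where $y_j$ is $\mathcal F_{\min(j+r-1,N)}$-measurable.

Put $y_j=0$ for $j\le0$, and write

$$e_j=ES_j(y_{j-1},y_j),\qquad d_j=Eq_h(y_j-y_{j-1}).$$

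The *value* of the policy is $e_1+\cdots+e_N$. The policy is *pinned* if $y_N=0$. Let $a_r^h(N)$ be the supremum of the values of all policies, and $b_r^h(N)$ the supremum over pinned policies. We drop the superscript when $h=\infty$.

We use repeatedly the following consequence of shift invariance. If $z$ is $\mathcal F_{j-1}$-measurable, then $S_j(z+\cdot,z+\cdot)$ is again a copy of $S^h$ independent of $\mathcal F_{j-1}$.

The *idle* policy $y_j\equiv0$ is pinned, and by (10) its value is at least $-CN$. Call a policy *reasonable* if it does at least as well. Both suprema may be restricted to reasonable policies.

**Lemma 2.** Every reasonable policy satisfies

$$\sum_jd_j\le C_rN,\qquad \Big|\sum_je_j\Big|\le C_rN,\qquad\max_je_j\le C_r\sqrt N.$$

*Proof.* The variable $z=y_{j-r}$ is $\mathcal F_{j-1}$-measurable. Apply (11) to $S_j(z+\cdot,z+\cdot)$ at the point $(y_{j-1}-z,y_j-z)$. The Cauchy–Schwarz inequality and (8) give

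$$e_j\le C_r\Big(1+\sum_{j-r<i\le j}d_i\Big)^{1/2}-d_j\le C_r+\frac1{2r}\sum_{j-r<i\le j}d_i-d_j. \tag{13}$$

Summing, we find $-CN\le\sum e_j\le C_rN-\frac12\sum d_j$. This proves the first two assertions. The third then follows from the first inequality in (13). $\square$

The next lemma bounds a long problem by a short one, uniformly in $h$.

**Lemma 3.** For $h_0\le h\le\infty$ and $1\le K\le N$,

$$\frac{a_r^h(N)}N\le\frac{a_r^h(K+1)+C_r}K+\frac{C_rK}{\sqrt N}. \tag{14}$$

*Proof.* The idea is to turn any $K$ consecutive moves into a policy in their own right. Their starting point was chosen with knowledge of the kernels they use. We therefore start from an earlier position, and reach the starting point by one extra move on an independent kernel.

Take a reasonable policy, fix $0\le t\le N-K$, and put $z=y_{t-r+1}$. This variable is $\mathcal F_t$-measurable. Let $S_1'$ be a copy of $S^h$ independent of everything else, and define

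$$S'_{i+1}=S_{t+i}(z+\cdot,z+\cdot)\quad(1\le i\le K),\qquad y'_{i+1}=y_{t+i}-z\quad(0\le i\le K).$$

Put $\mathcal F_0'=\mathcal F_t$. For $0\le i<K$ let $\mathcal F'_{i+1}$ be generated by $\mathcal F_{t+i}$ and $S'_1$, and let $\mathcal F'_{K+1}$ be generated by $\mathcal F_N$ and $S_1'$. These objects form a policy of depth $r$ and length $K+1$.

Since $y'_1=y_t-z$ is independent of $S'_1$, (10) gives $ES'_1(0,y'_1)\ge-C(1+Eq_h(y_t-z))$. Hence, by (8),

$$e_{t+1}+\cdots+e_{t+K}\le a_r^h(K+1)+C_r\Big(1+\sum_{t-r<i\le t}d_i\Big).$$

Sum this over $t=0,\cdots,N-K$. On the left each $e_j$ occurs at most $K$ times, and all but at most $2K$ of them occur exactly $K$ times. By Lemma 2,

$$K\sum_{j=1}^Ne_j\le(N-K+1)\,a_r^h(K+1)+C_rN+C_rK^2\sqrt N.$$

As $a_r^h(K+1)\ge-C(K+1)$, we may replace $N-K+1$ by $N$ at the cost of enlarging the last term. Division by $KN$ gives (14). $\square$

**Theorem 1.** For every $r\ge1$ there is a constant $0<\kappa_r<\infty$ such that

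$$\lim_{N\to\infty}\frac{a_r(N)}N=\lim_{N\to\infty}\frac{b_r(N)}N=-\kappa_r.$$

Moreover $\kappa_1=\mu$.

*Proof.* Letting $N\to\infty$ in (14) gives, for every $K$,

$$\limsup_{N\to\infty}\frac{a_r(N)}N\le\frac{a_r(K+1)+C_r}K. \tag{15}$$

Taking the lower limit as $K\to\infty$, we see that $a_r(N)/N$ converges. Its limit $-\kappa_r$ is finite by Lemma 2.

No policy does better than the maximum over all paths, so (B) and (C) give

$$b_r(N)\le a_r(N)\le-\mu N^{1/3}. \tag{16}$$

Thus (15) yields $\kappa_r\ge(\mu K^{1/3}-C_r)/K$, which is positive for large $K$.

When $r=1$, $y_{j-1}$ is independent of $S_j$, so $e_j\le-\mu$. This bound is approached by choosing the best move of size at most $R$ and letting $R\to\infty$. Hence $\kappa_1=\mu$.

It remains to treat $b_r$. Independent pinned policies can be run one after another, so $b_r$ is superadditive and $b_r(N)/N$ converges. We show that the limit is at least $-\kappa_r$.

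Given $\varepsilon>0$, take a policy of some length $K$ with value at least $-(\kappa_r+\varepsilon)K$. Put $v=Ey_K/K$ and

$$\tilde S_j(x,y)=S_j(x+(j-1)v,\;y+jv)+2v(y-x)+v^2,\qquad\tilde y_j=y_j-jv.$$

By (A) the $\tilde S_j$ are Airy sheets. The new policy has $E\tilde y_K=0$, and its value exceeds the old one by $Kv^2$.

Run $m$ independent copies of the new policy in succession, shifting each to start where its predecessor stopped. The final position $Y$ has $EY^2=O(m)$. Return to 0 in $k=\lceil\sqrt m\rceil$ equal moves on fresh sheets. By (A), these moves contribute $kE\mathcal S(0,0)-EY^2/k=O(\sqrt m)$ to the value. Letting $m\to\infty$ and then $\varepsilon\to0$ completes the proof. $\square$

**Lemma 4.** For fixed $r$ and $N$,

$$\limsup_{h\to\infty}a_r^h(N)\le a_r(N),\qquad\limsup_{h\to\infty}b_r^h(N)\le b_r(N).$$

*Proof.* Let $h\to\infty$ along a sequence, and take a reasonable policy for $S^h$. For each $j$, use fresh randomization to draw an Airy sheet $\mathcal S_j$ from its conditional law given $S_j$ under the coupling (D). Add that randomization to $\mathcal F_j$ and to the later $\sigma$-fields.

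For $R\ge1$, let $\bar y_j$ be the point of $[-R,R]$ nearest to $y_j$. Then $(\mathcal S_j,\bar y_j)$ is a policy of depth $r$ for the Airy sheet, and it is pinned if the original policy is. We bound the difference

$$D_j=S_j(y_{j-1},y_j)-\mathcal S_j(\bar y_{j-1},\bar y_j).$$

Put $Y=\max_j|y_j|$. By Lemma 2 and (8), $EY\le C_rN$.

On the event $Y\le R$ we have $D_j\le\sup_{[-R,R]^2}(S_j-\mathcal S_j)^+$. This tends to 0 in probability by (D), and is bounded in $L^8$ by (11) and (A). Its mean therefore tends to 0.

On the event $Y>R$, (11) gives

$$D_j\le M_j(1+2Y)^{1/2}+Q_j+\sup_u\,[\min(u^2,4R^2)-q_h(u)].$$

Here $\|M_j\|_8\le C$, and $Q_j$ is the supremum of $|\mathcal S_j(x,y)+(x-y)^2|$ over $[-R,R]^2$, so that $\|Q_j\|_8\le CR^{1/4}$ by (A). Since $P(Y>R)\le C_rN/R$, Hölder's inequality shows that the first two terms contribute $O(R^{-3/8})$ to $ED_j$, uniformly in $h$. The last term is dealt with by (9).

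These bounds are uniform over reasonable policies. Let $h\to\infty$ and then $R\to\infty$. $\square$

## 5. Limit laws for $B_n(N,r)$ and $V_n(w)$

**Theorem 2.** Let $r$ be fixed, and let $n\to\infty$ with $N/\sqrt n\to0$. Then

$$2\sqrt n-B_n(N,r)\sim-b_r(N)\,N^{-1/3}n^{1/6}. \tag{17}$$

If also $N\to\infty$, both sides are asymptotic to $\kappa_rN^{2/3}n^{1/6}$.

*Proof.* The last assertion follows from (17) and Theorem 1. To prove (17) we may assume, by passing to subsequences, that $N$ is constant or tends to infinity. By (16) and Theorem 1, the right side is of exact order $N^{2/3}n^{1/6}$.

Put $m=n/N$, and define $h$ by $Nh^2=m\pm m^{3/5}$, with the sign chosen below. Then $h\to\infty$, and

$$h^{1/3}\sim N^{-1/3}n^{1/6},\qquad 2Nh-2\sqrt n=O(N^{2/5}n^{1/10})=o(N^{2/3}n^{1/6}). \tag{18}$$

The number $P_j$ of points of strip $j$ with heights in $(0,Nh]$ is Poisson with mean $m\pm m^{3/5}$.

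*Upper bound on $B_n$.* Take the plus sign. Form batch $j$ by listing these $P_j$ heights in order of time and dividing them by $Nh$. Cut the list to the required size, or complete it with independent uniform *dummy* terms if it is too short. This produces $n$ independent uniform variables. The expected number of dummy terms is $O(Nm\exp(-cm^{1/5}))=o(1)$.

Apply any batch rule of depth $r$. For $j<N$, let $H_j$ be the greatest height of an accepted point of $\Pi$ in the first $j$ strips, or 0 if there is none. Put $H_N=Nh$. The rule accepts at most $L_j(H_{j-1},H_j)$ points of strip $j$, and the variables $y_j=(H_j-jh)/\beta$ form a pinned policy of depth $r$. By (7),

$$B_n(N,r)\le2Nh+h^{1/3}b_r^h(N)+o(1).$$

If $N$ is constant, Lemma 4 and (18) give the required bound. If $N\to\infty$, Lemmas 3 and 4 give, for every $K$,

$$\limsup\frac{b_r^h(N)}N\le\frac{a_r(K+1)+C_r}K.$$

The right side tends to $-\kappa_r$ as $K\to\infty$, and the bound follows again.

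*Lower bound on $B_n$.* Take the minus sign and fix $\varepsilon>0$. By continuity and (A), rounding the positions of an Airy policy to a fine grid changes its value by arbitrarily little. Hence for large $n$ there is a pinned Airy policy of length $N$, with value at least $b_r(N)-\varepsilon N$, whose positions lie in a finite set $J$ not depending on $n$. For constant $N$ this is immediate. For $N\to\infty$, repeat one nearly optimal pinned policy of large fixed length, finish with idle moves, and use Theorem 1.

A batch rule can simulate this policy as follows. On seeing batch $j$ it builds strip $j$. It draws $P_j$ and takes the first $P_j$ terms of the batch, multiplied by $Nh$, as heights, adding dummy terms if necessary. It assigns them ordered uniform times, and fills the rest of the strip with independent Poisson points. It then draws $\mathcal S_j$ from its conditional law given $S_j^h$ under (D).

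When the decision on batch $j$ is due, the rule draws $y_j$ from the conditional law, under the policy, of $y_j$ given $y_1,\cdots,y_{j-1}$ and $\mathcal S_1,\cdots,\mathcal S_{\min(j+r-1,N)}$. Both in the policy and in the simulation, each new sheet is independent of the sheets and positions already drawn. The simulation therefore reproduces their joint law.

Since $J$ is fixed, for large $h$ the heights $H_j=jh+\beta y_j$ increase from 0 to $Nh$. The rule accepts the terms of batch $j$ that belong to a longest chain of strip $j$ with heights in $(H_{j-1},H_j]$. The expected number of dummy terms is again $o(1)$, so by (7)

$$B_n(N,r)\ge2Nh+h^{1/3}\Big[b_r(N)-\varepsilon N-N\sum_{x,y\in J}E|S^h(x,y)-\mathcal S(x,y)|\Big]-o(1).$$

The sum over $J$ tends to 0 by (D) and (10). Now use (18) and let $\varepsilon\to0$. $\square$

The case $r=1$ is the result on batches stated in Section 1. We now prove (2).

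**Theorem 3.** The limit $\kappa=\lim_{r\to\infty}r^{2/3}\kappa_r$ exists, and

$$(r-1)^{2/3}\kappa_r\le\kappa\le r^{2/3}\kappa_r,\qquad r\ge1. \tag{19}$$

In particular $0<\kappa_2\le\kappa\le\mu$. If $w/\sqrt n\to\infty$ and $w/n\to0$, then

$$2\sqrt n-V_n(w)\sim\kappa\,n^{5/6}w^{-2/3}.$$

*Proof.* Let $\underline\kappa$ and $\overline\kappa$ be the lower and upper limits of $(2\sqrt n-V_n(w))\,n^{-5/6}w^{2/3}$ in this regime.

For $r\ge2$, the first condition in (5) can be met with $N\sim(r-1)n/w$. For $r\ge1$, the second can be met with $N\sim rn/w$. In both cases $N\to\infty$ and $N/\sqrt n\to0$. Theorem 2 gives

$$(r-1)^{2/3}\kappa_r\le\underline\kappa\quad(r\ge2),\qquad\overline\kappa\le r^{2/3}\kappa_r\quad(r\ge1).$$

Both limits are therefore finite, and $\overline\kappa\le(r/(r-1))^{2/3}\underline\kappa$ for all $r\ge2$. Hence $\underline\kappa=\overline\kappa$, and all the assertions follow. $\square$

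An equivalent statement is that for every $\varepsilon>0$ there is an $A$ such that

$$\big|(2\sqrt n-V_n(w))\,n^{-5/6}w^{2/3}-\kappa\big|\le\varepsilon\quad\text{whenever}\quad A\sqrt n\le w\le n/A. \tag{20}$$

Taking $\varepsilon=\kappa/2$ proves (4) in this range. Below the range, (4) follows from $0\le V_n(w)\le V_n(\lceil A\sqrt n\rceil)$. Above it, (4) follows from $V_n(\lfloor n/A\rfloor)\le V_n(w)\le V_n(n)$ and (1).

**Theorem 4.** There is a continuous non-increasing function $\Psi$ on $(0,1]$ such that

$$n^{-1/6}(2\sqrt n-V_n(w))\to\Psi(\theta)\quad\text{whenever}\quad n\to\infty,\quad w/n\to\theta.$$

We have $\Psi(1)=1.771\cdots$, and $\Psi(\theta)\sim\kappa\theta^{-2/3}$ as $\theta\to0$.

*Proof.* Fix $N$, and put $r=\lceil\theta N\rceil+2$ and $k=\lceil4/\theta\rceil$. Then

$$\frac r{N+k}<\theta<\frac{r-1}N. \tag{21}$$

By (5) and Theorem 2, every limit point of $n^{-1/6}(2\sqrt n-V_n(w))$ is at least $-b_r(N)N^{-1/3}$ and at most $-b_r(N+k)(N+k)^{-1/3}$.

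Appending $k$ idle moves shows that $b_r(N+k)\ge b_r(N)-Ck$. Since $b_r$ is negative, the two bounds differ by at most $CkN^{-1/3}$. As $N$ is arbitrary, the limit $\Psi(\theta)$ exists.

The inequalities (21) persist in a neighbourhood of $\theta$, so the same bounds show that $\Psi$ is continuous. Monotonicity is clear, and the last two assertions follow from (1) and (20). $\square$

## 6. Asymptotics for $w=s\sqrt n$

Here it is convenient to select directly from $\Pi$. A rule for $\Pi$ has look-ahead $\sigma$ if its decision on a point at time $t$ depends only on the points up to time $t+\sigma$ and on independent randomization.

We first solve, to first order in $\sigma$, a problem in which height is charged at unit price. Let a rule select a chain in $(0,T]\times(0,\infty)$. Let $A_t$ be the number of points accepted by time $t$, and $Y_t$ the height of the last of them, or 0 if there is none.

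**Lemma 5.** Let $0<\sigma\le1/20$ and $T\ge1$.

(i) Every rule with look-ahead $\sigma$ and $Y_T\le T/2$ satisfies

$$E(A_T-Y_T)\le\big(\tfrac12+\tfrac13\sigma+C\sigma^{10/9}\big)T+C.$$

(ii) Some rule with look-ahead $\sigma$, using only the points with times in $(0,T]$, satisfies $EY_T\le EA_T\le CT$ and

$$E(A_T-Y_T)\ge\big(\tfrac12+\tfrac13\sigma-C\sigma^{10/9}\big)T-C.$$

*Proof.* Call $(t,t+\sigma]\times\mathbb R$ the *window* at time $t$. Let $\Lambda_t(x,u)$ be the length of a longest chain in the window with heights in $(x,x+u]$. Define

$$G_t(x)=\max_{u\ge0}[\Lambda_t(x,u)-u],\qquad\Gamma_t(x)=\int_0^\infty[1+\Lambda_t(x,u)-u-G_t(x)]^+du.$$

Consider $\Phi_t=A_t-Y_t+G_t(Y_t)$ for $0\le t\le T-\sigma$. This is the profit so far plus the best profit in sight. Chains below height $y$ have $o(y)$ points, so only finitely many points affect $\Phi$.

When a point leaves the window, the decision on it cannot increase $\Phi$, and the better decision leaves $\Phi$ unchanged. When a point enters at height $Y_t+u$, $\Phi$ increases by the integrand of $\Gamma_t(Y_t)$, evaluated just before the entry. The compensation formula for the Poisson process gives

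$$E(A_T-Y_T)\le E\Phi_{T-\sigma}\le EG_0(0)+\int_0^{T-\sigma}E\Gamma_t(Y_t)\,dt. \tag{22}$$

For (ii) we use the rule that always takes the better decision, and follows an optimal chain in the last window. For this rule (22) holds with equality. Also $\Phi$ is non-decreasing and non-negative, so $Y_T\le A_T\le2(A_T-Y_T/2)$. Splitting according to which interval $[(k-1)T,kT]$ contains $Y_T$, we get from (6)

$$E(A_T-Y_T/2)\le\sum_{k\ge1}E\big[L(kT^2)-(k-1)T/2\big]^+\le CT.$$

Thus $EA_T$ and $EY_T$ are at most $CT$. By (6) the same is true in case (i).

We next estimate $\Theta_t(x)=\Gamma_t(x)-\frac12$. It is non-negative, as one sees by integrating over the unit interval to the right of a maximizer in $G_t(x)$. Let $\nu(v)$ count the points of the window with heights in $(0,v]$, and let $k^*$ be the largest integer $k\ge0$ with $\nu(k+2)\ge k$. Then

$$P(k^*=k)\le\frac{(\sigma(k+2))^k}{k!}\le(3e\sigma)^k,\qquad k\ge1.$$

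Let $0\le x\le1$. The integrand of $\Gamma_t(x)$ is at most 1. Where it is positive we have $\nu(u+1)>u-1$, which forces $\nu(u+1)\le k^*$ and $u<k^*+1$. Hence $G_t(x)\le k^*$ and $\Gamma_t(x)\le k^*+1$, while $\Gamma_t(x)=\frac12$ if $k^*=0$. It follows that $EG_0(0)\le C$, and that $Z=\sup_{0\le x\le1}\Theta_t(x)\le2k^*$ satisfies

$$EZ+EZ^3\le C\sigma. \tag{23}$$

If $k^*\le1$, the window has at most one point with height in $(0,2)$, and higher points do not affect $\Gamma_t(0)$. Direct integration gives $\Theta_t(0)=\frac12\min(v,2-v)^2$ if there is such a point at height $v$, and $\Theta_t(0)=0$ if there is none. The event $k^*\ge2$ contributes $O(\sigma^2)$, so

$$E\Theta_t(0)=\frac\sigma2\int_0^2\min(v,2-v)^2\,dv+O(\sigma^2)=\frac\sigma3+O(\sigma^2). \tag{24}$$

The height $Y_{t-\sigma}$ is independent of the window at time $t$, so (24) also gives $E\Theta_t(Y_{t-\sigma})$. It remains to replace $Y_{t-\sigma}$ by $Y_t$. Put $\delta_t=Y_t-Y_{t-\sigma}$. Then

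$$\int_0^TP(\delta_t>0)\,dt\le\sigma EA_T\le C\sigma T,\qquad\int_0^TE\delta_t\,dt\le\sigma EY_T\le C\sigma T. \tag{25}$$

Let $a=\sigma^{-1/3}$ and $\eta=\sigma^{1/9}$. Let $I_t$ be the indicator that $(t-\sigma,t]\times(Y_{t-\sigma},Y_{t-\sigma}+a]$ contains a point of $\Pi$. Since $Y_{t-2\sigma}$ is independent of the window at time $t-\sigma$,

$$EI_t\le\sigma a+P(\delta_{t-\sigma}>0).$$

For $i\ge0$, let $Z_i$ be the supremum of $\Theta_t$ over $[Y_{t-\sigma}+i,Y_{t-\sigma}+i+1]$. Each $Z_i$ has the law of $Z$ and is independent of $I_t$. By considering the cases $\delta_t=0$, $0<\delta_t\le a$ and $\delta_t>a$, we see that

$$|\Theta_t(Y_t)-\Theta_t(Y_{t-\sigma})|\le I_t\sum_{i\le a}Z_i+\eta\delta_t+\sum_{i\ge0}[Z_i-\eta\max(i,a)]^+.$$

Take expectations and integrate over $t$, using (23), (25) and the inequality $(z-x)^+\le z^3/x^2$. The result is at most

$$C\big(\sigma^2a^2+\eta\sigma+\sigma\eta^{-2}a^{-1}\big)T\le C\sigma^{10/9}T.$$

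Together with (22) and (24), this proves both parts. $\square$

**Theorem 5.** There is a continuous non-decreasing function $\gamma$ on $[0,\infty)$ such that

$$V_n(w)/\sqrt n\to\gamma(s)\quad\text{whenever}\quad n\to\infty,\quad w/\sqrt n\to s.$$

It satisfies (3). In particular $\gamma(0)=\sqrt2$, and $\sqrt2<\gamma(s)<2$ for all $s>0$.

*Proof.* Let $U(T,s)$ be the maximal expected length of a chain selected from $(0,T]^2$ with look-ahead $s>0$. As in Hammersley's argument [15], placing squares along the diagonal shows that $U$ is superadditive in $T$. Hence $\gamma(s)=\lim U(T,s)/T$ exists, and $\gamma(s)\le2$ by (6).

The map $(t,y)\mapsto(t/\alpha,\alpha y)$ preserves the law of $\Pi$ and divides the look-ahead by $\alpha$. For $\alpha>1$ it carries $(0,T]^2$ into $(0,\alpha T]^2$. Therefore $\gamma(s)\le\gamma(\alpha s)\le\alpha\gamma(s)$, and $\gamma$ is continuous on $(0,\infty)$.

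*Passage to fixed $n$.* Suppose $w/\sqrt n\to s>0$, and put $T=(1\pm\varepsilon)\sqrt n$. Let $\tau_1<\tau_2<\cdots$ be the times of the points in $(0,\infty)\times(0,T]$. Their heights are independent and uniform, and are independent of the times. With probability tending to 1,

$$|\tau_{i+w}-\tau_i-w/T|\le\varepsilon w/T\quad\text{for all } i\le n,$$

and also $\tau_n<T$ for the plus sign, or $\tau_n>T$ for the minus sign.

On this event, with the plus sign, a rule for $\Pi$ with look-ahead $w/\sqrt n$ can imitate any rule for the sequence with look-ahead $w$. With the minus sign the imitation goes the other way, the times being supplied by randomization. An imitation is abandoned if it becomes impossible. By (6) and the Cauchy–Schwarz inequality, this costs $o(\sqrt n)$ in expectation. Thus all limit points of $V_n(w)/\sqrt n$ lie between $(1-\varepsilon)\gamma((1-\varepsilon)s)$ and $(1+\varepsilon)\gamma((1+\varepsilon)s)$, and convergence follows.

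The behaviour of $\gamma$ as $s\to\infty$ now follows from (20).

*Small $s$, upper bound.* Map $(0,T]^2$ onto $(0,T']\times(0,T'/2]$, where $T'=\sqrt2\,T$. The look-ahead becomes $\sigma=\sqrt2\,s$. Since $A_{T'}\le T'/2+(A_{T'}-Y_{T'})$, Lemma 5(i) gives

$$\gamma(s)\le\sqrt2\,\big(1+\tfrac13\sigma+o(\sigma)\big)=\sqrt2+\tfrac23s+o(s). \tag{26}$$

*Small $s$, lower bound.* Take the rule of Lemma 5(ii) with $T=\sigma^{-2}$. Write $EY_T=vT$ and $EA_T=(v+g)T$, so that $v>0$ and $g\ge\frac12+\frac13\sigma-o(\sigma)$. Repeat the rule on successive time intervals, each run starting from the height already reached.

By the law of large numbers, the repeated rule selects $(v+g+o(1))T'$ points from $(0,T']\times(0,vT']$ as $T'\to\infty$. Mapping this rectangle onto a square gives

$$\gamma(\sqrt v\,\sigma)\ge\frac{v+g}{\sqrt v}\ge2\sqrt g. \tag{27}$$

Since $\gamma\le2$, we have $v\le4$. Then (26) and (27) show that $(v+\frac12)/\sqrt v\le\sqrt2+o(1)$ as $\sigma\to0$, which forces $v\to\frac12$.

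Now put $\sigma=(1-\varepsilon)\sqrt2\,s$. For small $s$ we have $\sqrt v\,\sigma\le s$, so

$$\gamma(s)\ge2\sqrt g\ge\sqrt2+\tfrac23(1-\varepsilon)s-o(s).$$

Letting $\varepsilon\to0$ proves the first part of (3).

Finally put $\gamma(0)=\sqrt2$. Convergence when $s=0$ follows from (26), monotonicity in $w$, and $V_n(0)\sim\sqrt{2n}$. $\square$

The two equivalences stated in the abstract follow from Theorem 5 and (4) by passing to subsequences.

## 7. Final remarks

The results can be read as the price of a given accuracy. Let $n\to\infty$ and then $\varepsilon\to0$. By (3), the least look-ahead that secures a fraction $1-\varepsilon$ of the prophet's expected length is asymptotic to $(\kappa/2\varepsilon)^{3/2}\sqrt n$. In the interval problem of [9], which has the same Bellman equation, no look-ahead is needed for any $\varepsilon>0$.

We have not evaluated $\kappa$. The inequalities (19) determine it from $\kappa_r$ to within a relative error $O(1/r)$, but only $\kappa_1$ is known explicitly. Our proof that $\kappa_2>0$ supplies no useful numerical bound.

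Section 4 uses only shift invariance, the properties of the penalty $q_h$, Lemma 1 and facts (A)–(D). Its conclusions therefore hold, with the same constants $\kappa_r$, for any other family of kernels having these properties. We expect this to include the other solvable last-passage models treated in [12], but we have not checked the estimates for them.

Two further questions concern the optimal rule. The proof of Theorem 5 shows that, for small $s$, the first-order gain is attained by charging for height and always following the best chain in sight. We do not know whether a rule of this kind attains $\kappa$. Also, the slope in (3) suggests that $V_n(w)-V_n(0)\to\frac23w$ for every fixed $w$. This finer statement is not proved here.

## References

[1] Altschuler, D. J., Dubroff, Q. and Tikhomirov, K. (2026) Online permutation embedding: optimal stopping and scaling laws. arXiv:2608.19050.

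[2] Arlotto, A. and Xie, X. (2020) Logarithmic regret in the dynamic and stochastic knapsack problem with equal rewards. *Stoch. Systems* **10**, 170–191.

[3] Baik, J., Deift, P. and Johansson, K. (1999) On the distribution of the length of the longest increasing subsequence of random permutations. *J. Amer. Math. Soc.* **12**, 1119–1178.

[4] Basu, R., Ganguly, S., Hammond, A. and Hegde, M. (2022) Interlacing and scaling exponents for the geodesic watermelon in last passage percolation. *Commun. Math. Phys.* **393**, 1241–1309.

[5] Basu, R., Sidoravicius, V. and Sly, A. (2014) Last passage percolation with a defect line and the solution of the slow bond problem. arXiv:1408.3464.

[6] Bornemann, F. (2010) On the numerical evaluation of distributions in random matrix theory: a review. *Markov Process. Related Fields* **16**, 803–866.

[7] Bray, R. L. (2026) The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$. arXiv:2601.14538.

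[8] Bruss, F. T. and Robertson, J. B. (1991) 'Wald's lemma' for sums of order statistics of i.i.d. random variables. *Adv. Appl. Prob.* **23**, 612–623.

[9] Coffman, E. G., Jr., Flatto, L. and Weber, R. R. (1987) Optimal selection of stochastic intervals under a sum constraint. *Adv. Appl. Prob.* **19**, 454–473.

[10] Corwin, I., Quastel, J. and Remenik, D. (2013) Continuum statistics of the Airy$_2$ process. *Commun. Math. Phys.* **317**, 347–362.

[11] Dauvergne, D., Ortmann, J. and Virág, B. (2022) The directed landscape. *Acta Math.* **229**, 201–285.

[12] Dauvergne, D. and Virág, B. (2021) The scaling limit of the longest increasing subsequence. arXiv:2104.08210.

[13] Dey, P. S., Joseph, M. and Peled, R. (2018) Longest increasing path within the critical strip. arXiv:1808.08407.

[14] Gnedin, A. and Seksenbayev, A. (2021) Asymptotics and renewal approximation in the online selection of increasing subsequence. *Bernoulli* **27**, 1851–1878.

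[15] Hammersley, J. M. (1972) A few seedlings of research. *Proc. 6th Berkeley Symp. Math. Statist. Prob.* **1**, 345–394.

[16] Johansson, K. (2003) Discrete polynuclear growth and determinantal processes. *Commun. Math. Phys.* **242**, 277–329.

[17] Krug, J. and Meakin, P. (1990) Universal finite-size effects in the rate of growth processes. *J. Phys. A* **23**, L987–L994.

[18] Logan, B. F. and Shepp, L. A. (1977) A variational problem for random Young tableaux. *Adv. Math.* **26**, 206–222.

[19] Samuels, S. M. and Steele, J. M. (1981) Optimal sequential selection of a monotone sequence from a random sample. *Ann. Prob.* **9**, 937–947.

[20] Seksenbayev, A. (2018) Refined asymptotics in the online selection of an increasing subsequence. arXiv:1808.06300.

[21] Spencer, J., Sudan, M. and Xu, K. (2014) Queuing with future information. *Ann. Appl. Prob.* **24**, 2091–2142.

[22] Vershik, A. M. and Kerov, S. V. (1977) Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux. *Soviet Math. Dokl.* **18**, 527–531.
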